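\documentclass[a4paper,10pt]{article}

\usepackage{amsfonts,amsmath,amssymb}
\usepackage{indentfirst}
\usepackage{bm}

\newcommand{\bx}{\bm{x}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bz}{\bm{z}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\db}{\,\mathrm{d}b}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newenvironment{proof}[1][Proof]{\textbf{#1.} }
{\ \rule{0.75em}{0.75em}\smallskip}

\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\begin{document}

\begin{center}
\Large\bf Randomized Neural Networks for PDEs: A Short Proof of Convergence
\end{center}

\begin{center}
Claude. Autonomous unpublished manuscript
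\end{center}

\medskip
\begin{quote}
{\bf Abstract. }
Randomized neural network (RaNN) methods solve a linear partial differential equation (PDE) by least-squares collocation over randomly drawn neurons. Dang, Wang and Jiang proved that these methods converge in probability under a graph norm equivalence. Their argument passes through a Fourier integral representation, a Monte Carlo discretization of it, and the matrix Bernstein inequality. We give a short, self-contained proof that uses none of these. One differentiation in the weights shows that the neurons span a dense subspace, and the law of large numbers, applied to one Gram matrix, shows that the empirical minimizer is quasi-optimal. The proof also yields a stronger statement: one parameter box serves for all tolerances, the solution needs no extra regularity, and the bound on the output coefficients may be dropped.
\end{quote}

\medskip

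\section{Introduction}

Neural networks provide trial functions for partial differential equations (PDEs) without a mesh, usually at the price of a nonconvex training problem. Randomized neural networks (RaNNs, \cite{IP95}) avoid this price by drawing the hidden parameters at random and fitting the output layer alone. For a linear PDE, what remains is a linear least-squares problem. Local extreme learning machines (\cite{DL21}) and the random feature method (\cite{CCEY22}) are solvers of this kind.

The basic theoretical question is whether the computed solution approaches the exact one when both the neurons and the collocation points are random. Dang, Wang and Jiang answered it in the main theorem of their work on adaptive-growth RaNNs (\cite[Theorem 4.15]{DWJ}). They extend the solution to $\Real^d$, cut off its high frequencies, write the result as an integral of neurons, truncate the biases, discretize the integral by sampling, and match the resulting neurons with random ones. They then bound the difference between the population and empirical losses by matrix, vector and scalar concentration inequalities. This analysis has been carried over to level-set equations (\cite{DJW26}) and to surface PDEs (\cite{SW26a}).

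Other studies obtain rates under further hypotheses on the solution or the activation. They rely on integral representations of $\tanh$ networks and covering numbers (\cite{HW26,SW26b}), or on the spectra of kernel operators (\cite{CLP26}). On the qualitative side, the universality of random networks has been deduced from deterministic universal approximation theorems (\cite{HHD19,NS23}), and random collocation has been treated by uniform laws of large numbers over the trial class (\cite{SZK20,MFDL26}).

In this paper, we prove the theorem of \cite{DWJ} from two standard facts: polynomials are dense in $H^s(D)$, and averages of i.i.d.\ integrable scalars converge to their mean. No approximation theorem for networks and no uniform law of large numbers is quoted. Two observations make this possible. First, the width is chosen before the sample sizes, so the collocation points only have to resolve a fixed finite-dimensional space. Second, once the exact solution is adjoined to that space, both losses are quadratic forms in the error. They can then be compared within a factor of two, and no decomposition of the error is needed.

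The devices we use are known, and our contribution is the short route through them. Proving density by means of an annihilating functional goes back to Cybenko (\cite{Cyb89}), and in Sobolev norms to Hornik (\cite{Hor91}). Smoothing the activation and differentiating at zero weight is the idea of Leshno, Lin, Pinkus and Schocken (\cite{LLPS93}); see \cite{Hor93,Pin99} for restricted parameter sets. The passage to random neurons in Lemma \ref{lem:random} is the argument of \cite{HHD19,DWJ}. Comparing an empirical Gram matrix with the identity is the method of Cohen, Davenport and Leviatan (\cite{CDL13}). Discrete norm equivalences of this type appear in \cite{EST20} for nonlinear model classes and in \cite{SZK20,LW26} for PDE residuals.

\textbf{Main contributions.}
\begin{itemize}
  \item We derive the convergence theorem of \cite{DWJ} from three brief lemmas, each proved in full, and one chain of inequalities.
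  \item The same proof removes several hypotheses. The solution need only lie in $H^s(D)$, the data need only be square integrable, the activation may be any non-polynomial $C^s$ function, and the least-squares problem may be unconstrained. The parameter box does not depend on the tolerance or on the solution.
\end{itemize}

Section \ref{sec:nn} fixes the notation for the networks. Section \ref{sec:analysis} contains the proof and compares the result with that of \cite{DWJ}. Section \ref{sec:sum} concludes.

\section{Randomized Neural Networks}\label{sec:nn}

Let $D\subset\Real^d$ be a bounded Lipschitz domain and let $s\ge0$ be an integer. We write $(\cdot,\cdot)_{s,D}$ and $\|\cdot\|_{s,D}$ for the inner product and norm of $H^s(D)$. Polynomials are dense in this space. Indeed, restrictions of functions in $C_c^\infty(\Real^d)$ are dense (\cite[Theorem 3.18]{Ada75}), and by the Weierstrass theorem such a function is a limit of polynomials in $C^s(\overline D)$.

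Throughout, the activation function $\rho$ belongs to $C^s(\Real)$. The neuron with parameter $\theta=(\bw,b)\in\Real^{d+1}$ is
\begin{align*}
  \phi_\theta(\bx)=\rho(\bw^\top\bx+b).
\end{align*}
Its $\bx$-derivatives up to order $s$ are jointly continuous in $(\theta,\bx)$, so $\theta\mapsto\phi_\theta$ is a continuous map into $H^s(D)$.

Let $\Theta\subset\Real^{d+1}$ be a bounded box with nonempty interior. Draw $\theta_1,\dots,\theta_M$ independently from the uniform distribution on $\Theta$, or from any other distribution on $\Theta$ with full support. Given $C_N\in[0,\infty]$, the RaNN trial class is
\begin{align*}
  \cN_\rho(D)=\Bigl\{\sum_{j=1}^M\alpha_j\phi_{\theta_j}\,:\,\balpha\in\Real^M,\ \|\balpha\|_1\le C_N\Bigr\}.
\end{align*}
In \cite{DWJ}, $C_N$ is finite. The choice $C_N=\infty$ corresponds to ordinary least squares.

\section{Numerical Analysis}\label{sec:analysis}

Let $\Gamma\subset\partial D$ have surface measure $|\Gamma|>0$, and let $\cG:H^s(D)\to L^2(D)$ and $\cB:H^s(D)\to L^2(\Gamma)$ be linear. Suppose that $u^*\in H^s(D)$ solves
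\begin{align*}
  \cG u^*=f\quad\text{in }D,\qquad \cB u^*=g\quad\text{on }\Gamma.
\end{align*}
If there is no boundary condition, the boundary terms below are omitted.

\paragraph{Population and empirical losses.}
Let $\bx_i^I$ and $\bx_i^B$ be i.i.d.\ uniform points of $D$ and of $\Gamma$, respectively, independent of the $\theta_j$. Set
\begin{align*}
  \cL(u)&=\|\cG u-f\|_{0,D}^2+\|\cB u-g\|_{0,\Gamma}^2,\\
  \widehat\cL(u)&=\frac{|D|}{N^I}\sum_{i=1}^{N^I}\bigl|(\cG u-f)(\bx_i^I)\bigr|^2+\frac{|\Gamma|}{N^B}\sum_{i=1}^{N^B}\bigl|(\cB u-g)(\bx_i^B)\bigr|^2 .
\end{align*}
Point values are taken from fixed Borel versions of $f$, $g$, $\cG\phi_\theta(\bx)$ and $\cB\phi_\theta(\bx)$, the last two jointly in $(\theta,\bx)$, and are extended by linearity. Almost surely the choice of versions has no effect. The RaNN solution $u_\rho$ is any minimizer of $\widehat\cL$ over $\cN_\rho(D)$. One exists, since this is a linear least-squares problem over a compact set or over all of $\Real^M$.

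\begin{assumption}[Graph norm equivalence]\label{ass:graph}
For some $C_L,C_U>0$ and all $v\in H^s(D)$,
\begin{align*}
  C_L\|v\|_{s,D}^2\le\|\cG v\|_{0,D}^2+\|\cB v\|_{0,\Gamma}^2\le C_U\|v\|_{s,D}^2 .
\end{align*}
\end{assumption}

\begin{assumption}[Admissible box]\label{ass:box}
The box $\Theta$ contains $O\times I$, where $O$ is an open neighborhood of $0\in\Real^d$ and $I$ is an open interval on which $\rho$ is not a polynomial.
\end{assumption}

If $\rho$ is not a polynomial on $\Real$, then it is not a polynomial on some interval $(-r_0,r_0)$, and $[-r,r]^{d+1}$ is admissible for all $r\ge r_0$. This covers the activations of \cite[Assumption 4.3]{DWJ}, which are bounded and nonconstant. For $\tanh$, the logistic function and the Gaussian, every $r>0$ will do.

\subsection{Approximation Error}

\begin{lemma}[Density]\label{lem:dense}
Under Assumption \ref{ass:box}, the span of $\{\phi_\theta:\theta\in\Theta\}$ is dense in $H^s(D)$.
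\end{lemma}

\begin{proof}
Let $h\in H^s(D)$ be orthogonal to this span. Fix a multi-index $\gamma$ and put $k=|\gamma|$. As $\rho$ is not a polynomial on $I$, its $k$-th distributional derivative is nonzero there, so $\int\rho\,\psi^{(k)}\ne0$ for some $\psi\in C_c^\infty(I)$. The function
\begin{align*}
  F(t)=\int\rho(t+b)\,\psi(b)\db=\int\rho(b)\,\psi(b-t)\db
\end{align*}
is smooth, and $F^{(k)}(0)=(-1)^k\int\rho\,\psi^{(k)}\ne0$. For $\bw\in O$, Fubini's theorem gives
\begin{align*}
  \bigl(F(\bw^\top\bx),h\bigr)_{s,D}=\int_I(\phi_{(\bw,b)},h)_{s,D}\,\psi(b)\db=0 .
\end{align*}
Since $F$ is smooth and $D$ is bounded, we may apply $\partial_{\bw}^\gamma$ inside the inner product. At $\bw=0$ this yields $F^{(k)}(0)\,(\bx^\gamma,h)_{s,D}=0$. Thus $h$ is orthogonal to all polynomials, and $h=0$.
\end{proof}

We say that the pair $(\Theta,C_N)$ \emph{attains the accuracy} $\varepsilon_A$ if there are finitely many $\theta_k^*\in\Theta$ and $c_k\in\Real$ with
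\begin{align}\label{eq:attain}
  \Bigl\|u^*-\sum_k c_k\phi_{\theta_k^*}\Bigr\|_{s,D}<\varepsilon_A,\qquad \sum_k|c_k|\le C_N .
\end{align}
By Lemma \ref{lem:dense}, an admissible box attains any given accuracy once $C_N$ is large enough.

\begin{lemma}[Random neurons]\label{lem:random}
If $(\Theta,C_N)$ attains the accuracy $\varepsilon_A$, then, with probability tending to one as $M\to\infty$, some $v\in\cN_\rho(D)$ satisfies $\|v-u^*\|_{s,D}<\varepsilon_A$.
\end{lemma}

\begin{proof}
By continuity, \eqref{eq:attain} remains true when each $\theta_k^*$ is moved within a small neighborhood $U_k$. If every $U_k$ contains a sampled parameter, we move $\theta_k^*$ there and obtain $v$; merging repeated neurons does not increase the $\ell^1$ norm. Each $U_k$ has probability $p_k>0$, so this fails with probability at most $\sum_k(1-p_k)^M\to0$.
\end{proof}

\subsection{Statistical Component}

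\begin{lemma}[Equivalence of the losses]\label{lem:stat}
Let Assumption \ref{ass:graph} hold and fix $M$. With probability tending to one as $\min\{N^I,N^B\}\to\infty$,
\begin{align}\label{eq:two}
  \tfrac12\,\cL(u)\le\widehat\cL(u)\le2\,\cL(u)\qquad\forall\,u\in\operatorname{span}\{\phi_{\theta_1},\dots,\phi_{\theta_M}\}.
\end{align}
\end{lemma}

\begin{proof}
The event is measurable, since it suffices to test rational coefficients. Condition on $\theta_1,\dots,\theta_M$. Let $e_1,\dots,e_m$ be a basis of $\operatorname{span}\{u^*,\phi_{\theta_1},\dots,\phi_{\theta_M}\}$ that is orthonormal for the inner product $(\cG v,\cG v')_{0,D}+(\cB v,\cB v')_{0,\Gamma}$. Writing $u-u^*=\sum_k z_ke_k$, we have $\cL(u)=\|\bz\|_2^2$ and $\widehat\cL(u)=\bz^\top\widehat A\bz$, where
\begin{align*}
  \widehat A_{kl}=\frac{|D|}{N^I}\sum_{i=1}^{N^I}(\cG e_k\,\cG e_l)(\bx_i^I)+\frac{|\Gamma|}{N^B}\sum_{i=1}^{N^B}(\cB e_k\,\cB e_l)(\bx_i^B).
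\end{align*}
A product of two $L^2$ functions is integrable, so the law of large numbers gives $\widehat A_{kl}\to\delta_{kl}$ almost surely. With conditional probability tending to one, the eigenvalues of the $m\times m$ matrix $\widehat A$ therefore lie in $[\frac12,2]$, which gives \eqref{eq:two}. Dominated convergence removes the conditioning.
\end{proof}

\subsection{A convergence result}

\begin{theorem}[Convergence of RaNN solvers]\label{thm:main}
Let Assumption \ref{ass:graph} hold, let $\varepsilon>0$, and put $\varepsilon_A=\frac{\varepsilon}{2}\sqrt{C_L/C_U}$.
\begin{itemize}
  \item[(i)] Under Assumption \ref{ass:box}, there is a finite $C_0$ such that $(\Theta,C_N)$ attains the accuracy $\varepsilon_A$ for every $C_N\in[C_0,\infty]$.
  \item[(ii)] Let $(\Theta,C_N)$ be any pair that attains the accuracy $\varepsilon_A$, and let $\delta\in(0,1)$. There is $M_0$, and for each $M\ge M_0$ there is $N_0$, such that for all $N^I,N^B\ge N_0$ the following holds. With probability at least $1-\delta$ over the inner parameters and the collocation points, every empirical minimizer satisfies
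  \begin{align*}
    \|u_\rho-u^*\|_{s,D}\le\varepsilon .
  \end{align*}
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma \ref{lem:dense}. For (ii), take $M$ so large that the function $v$ of Lemma \ref{lem:random} exists with probability at least $1-\delta/2$. Then take $N^I,N^B$ so large that \eqref{eq:two} holds with probability at least $1-\delta/2$. When both events occur,
\begin{align}\label{eq:chain}
  C_L\|u_\rho-u^*\|_{s,D}^2\le\cL(u_\rho)\le2\widehat\cL(u_\rho)\le2\widehat\cL(v)\le4\cL(v)\le4C_U\varepsilon_A^2=C_L\varepsilon^2 ,
\end{align}
as claimed.
\end{proof}

The proof is now complete. The following remarks relate it to \cite{DWJ} and are not used above.

\begin{remark}[The box and the coefficient bound]\rm
Theorem 4.15 of \cite{DWJ} asserts the existence of $M$, $N^I$ and $N^B$ as in (ii), assuming in addition that $u^*\in H^{s+\varepsilon_C}(D)$ for some $\varepsilon_C>0$. Its ``fixed bounded box'' cannot be arbitrary. Given $\Theta$, a narrow nonnegative smooth bump supported outside the range of $\bw^\top\bx+b$ is an allowed activation, and yet all its neurons vanish on $D$. In the proof in \cite{DWJ}, the box and $C_N$ are chosen, depending on the tolerance, so that \eqref{eq:attain} holds. Part (ii) applies to every such choice. Part (i) shows independently that such a choice exists, and that one box works for all tolerances and all solutions.

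The constant $C_N$ in \cite{DWJ} depends on $u^*$ only through $\|u^*\|_{s+\varepsilon_C,D}$. The same can be arranged for $C_0$ and $M_0$. A ball of $H^{s+\varepsilon_C}(D)$ is precompact in $H^s(D)$ (\cite[Theorem 1.4.3.2]{Gri85}). By Lemma \ref{lem:dense}, it is covered by finitely many open $H^s$-balls of radius $\varepsilon_A/2$ centered at networks with parameters in $\Theta$. Let $C_0$ be the largest $\ell^1$ norm of their coefficient vectors, and apply Lemma \ref{lem:random} to each center with accuracy $\varepsilon_A/2$.
\end{remark}

\begin{remark}[Explicit sample sizes]\rm
Suppose, as in the proof of \cite[Theorem 4.14]{DWJ}, that $C_N<\infty$ and that $f$, $g$, $\cG\phi_{\theta_j}$ and $\cB\phi_{\theta_j}$ are bounded in modulus by $C_R$. The Gram matrix then also gives an explicit bound, by a standard argument for $\ell^1$ constraints (cf.\ \cite{GR04}). Let $\Delta$ be the difference between the exact and empirical Gram matrices of $u^*,\phi_{\theta_1},\dots,\phi_{\theta_M}$. Then $|\cL(u)-\widehat\cL(u)|\le(1+C_N)^2\max_{j,k}|\Delta_{jk}|$ on $\cN_\rho(D)$. By Hoeffding's inequality, an average of $n$ i.i.d.\ variables in $[-C_R^2,C_R^2]$ deviates from its mean by more than $C_R^2\sqrt{2\lambda/n}$ with probability at most $2e^{-\lambda}$. A union bound over $2(M+1)^2$ averages shows that, with probability at least $1-\delta$,
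\begin{align*}
  \sup_{u\in\cN_\rho(D)}|\cL(u)-\widehat\cL(u)|\le(1+C_N)^2C_R^2\,\sqrt{2\log\frac{4(M+1)^2}{\delta}}\,\Bigl(\frac{|D|}{\sqrt{N^I}}+\frac{|\Gamma|}{\sqrt{N^B}}\Bigr).
\end{align*}
The corresponding estimate in \cite{DWJ} has a further factor $M$.
\end{remark}

\begin{remark}[Weaker stability]\rm
The lower bound in Assumption \ref{ass:graph} is used only to make the form in Lemma \ref{lem:stat} definite and in the first step of \eqref{eq:chain}. If it holds with a weaker norm in place of $\|\cdot\|_{s,D}$, the same proof gives convergence in that norm. This is useful because an $L^2$ boundary residual does not in general control the $H^2$ error of a Dirichlet problem.
\end{remark}

\section{Summary}\label{sec:sum}

The convergence of RaNN solvers for linear PDEs rests on three elementary facts. The neurons from a fixed admissible box span a dense subspace, random parameters eventually come close to any finite list of points in the box, and the two losses become equivalent on a fixed finite-dimensional space. Together they give the theorem of Dang, Wang and Jiang under weaker hypotheses. Like that theorem, Theorem \ref{thm:main} is qualitative and concerns one hidden layer. Rates in the width require more information about the solution, as in \cite{HW26,SW26b,CLP26}, and the adaptive multi-layer procedure of \cite{DWJ} is not analyzed here.

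\end{document}
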